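# A square law for inverse assignment problems with random costs

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper we ask how much the costs of an $n\times n$ assignment problem must be adjusted before an optimal solution meets a given requirement. The costs are independent exponential variables of mean $n$, and the adjusted costs are unrestricted in sign. If a given row is required to change its column, the least adjustment $\alpha$ under the $l_1$ norm is an optimality gap, by a theorem of Zhang and Liu. We prove that, with probability tending to one, the least adjustment under the $l_\infty$ norm lies between two absolute constant multiples of $\alpha^2/\log^2 n$. We also prove that the least $l_\infty$ adjustment which makes some travelling salesman tour an optimal assignment has order exactly $1/\log^2 n$ in probability.

*MSC:* 90C27; 90C31; 90C08; 60C05

*Keywords:* Inverse problem; Random assignment; Complementary slackness; Stability; Travelling salesman problem

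## 1. Introduction

An inverse optimization problem asks for the least change of the costs that makes a prescribed solution optimal; see [1,12]. Zhang and Liu [21] showed that for the assignment problem the least change under the $l_1$ norm is just the optimality gap of that solution. Under the $l_\infty$ norm they obtained a linear program, whose value has no such interpretation. They also drew attention to generalized inverse problems, in which the new optimum only has to meet a requirement.

Two requirements are particularly natural. The first is that a given row leave its present column. This is a partial inverse problem, related to those in [20]. Its $l_\infty$ value is the accuracy to which all the data must be known before one decision can be trusted. The second is that the optimal assignment be a tour, that is, a permutation with a single cycle. Its value is the distance to the nearest instance on which the assignment relaxation of the asymmetric travelling salesman problem is exact.

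We study both problems when the costs are independent and exponential with mean $n$. In this scaling a typical arc of the optimal assignment has cost of order one [2]. For costs of mean one, all values below should be divided by $n$.

In general the $l_\infty$ value lies between the $l_1$ value and $1/(2n)$ times that value. A factor of the same order occurs in the arc fixing argument of Tardos [19]. For random costs, Aldous [2] proved that nearly optimal assignments share most of their arcs with the optimum. Chatterjee and Ray [8] studied stability under small perturbations, and Friedlander [10] studied the least perturbation that changes the optimum somewhere. These results do not protect a prescribed arc against a perturbation aimed at it. For tours, the $l_1$ value is the gap studied by Karp [13], which is $O(\log^2 n)$ in our scaling by Frieze and Sorkin [11]; see also [4]. We know of no earlier determination of the order of either $l_\infty$ value.

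It turns out that the two norms are related by a square law. If $\alpha$ and $\beta$ are the $l_1$ and $l_\infty$ values for a given row, then with probability tending to one

$$\beta\asymp \frac{\alpha^2}{\log^2 n},$$

with absolute implied constants. The $l_\infty$ value for tours has order $1/\log^2 n$ in probability.

The following picture may help in reading the proofs. There are long paths of zero reduced cost, and about every $h$ steps they offer a side arc of reduced cost $1/h$. A perturbation of size $\varepsilon$ can charge $\varepsilon h$ for these steps. A search therefore doubles at cost about $\sqrt\varepsilon$ and crosses the graph at cost about $\sqrt\varepsilon\log n$. The main difficulty is to prove this simultaneously for all assignments that the perturbation might make optimal.

A square root scale was found numerically by Aldous and Percus [3] for the proportion of arcs changed by a uniform penalty. Our description of the optimal basis (Lemma 3.1) is a version of known facts. Its ingredients are the exponential gaps of Nair et al. [16], the conditional uniformity observed by Bell and Frieze [4], the tree studied by Caracciolo et al. [7], and Mordant's matrix-tree calculation [15]. Proving expansion by counting connected sets is familiar from sparse random graphs [9]. The independence of the optimal permutation from the reduced costs underlies [11,13], and cheap switches are also prepared before the labels are revealed in [22].

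Section 2 formulates the problems. Section 3 describes the optimal basis and the $l_1$ value. Section 4 proves the lower bound under the $l_\infty$ norm, Theorem 4.5. Section 5 proves the upper bound and the square law, Theorem 5.5. Section 6 applies the results to tours.

Throughout, *whp* means with probability tending to one, and $n$ is large. The letter $C$ denotes absolute constants which may change from line to line. The symbols $O$ and $o$ may depend on the fixed parameters $t$ and $\theta$. Paths are simple and directed.

## 2. Inverse assignment problem

Consider

$$
\text{(AP)}\qquad \text{Min}\ \sum_{i,k}c_{ik}x_{ik}\qquad\text{s.t.}\quad \sum_kx_{ik}=1,\quad \sum_ix_{ik}=1,\quad x\geqslant0,
$$

where all $n^2$ costs, including the diagonal ones, are independent and exponential with mean $n$. We identify 0–1 solutions with permutations, and denote the almost surely unique optimum by $M$. Let $d_p(T)$ be the least $\|\bar c-c\|_p$ over real matrices $\bar c$ for which $T$ is optimal.

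Theorem 3.1 of [21] and its proof give

$$d_1(T)=c(T)-c(M).$$

Further, $d_\infty(T)\leqslant\eta/2$ if and only if there are $u',v'$ with

$$u'_i+v'_k\leqslant c_{ik}+\eta\quad\text{for all }i,k,\qquad u'_i+v'_{T(i)}=c_{iT(i)}\quad\text{for all }i. \tag{2.1}$$

For necessity, take $v'$ from an optimal dual solution for $\bar c$. For sufficiency, subtract $\eta/2$ from the costs on $T$ and add $\eta/2$ elsewhere. These are the approximate complementary slackness conditions of [5].

Our two problems are

$$
\begin{array}{lll}
\text{(RIAP)}&\text{Min}\ d_p(T)&\text{s.t. }T(i)\ne M(i),\\
\text{(TIAP)}&\text{Min}\ d_\infty(T)&\text{s.t. }T\text{ is a tour}.
\end{array}
$$

Let $\alpha_i$ and $\beta_i$ be the values of (RIAP) for $p=1$ and $p=\infty$, and let $\beta_{\rm tour}$ be the value of (TIAP).

We select a particular optimal dual solution. Set aside a uniformly random row. On the other rows solve the transportation problem with supplies $n$ and demands $n-1$. In an optimal basis every row has at least two arcs, and hence exactly two. So the basis is a tree on the columns whose edges are the rows.

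Let $(u,v)$ be its dual solution. Directing the tree towards a column $k$ gives an optimal assignment omitting $k$, of cost $\sum u+\sum v-v_k$. Thus $(u,v)$ is unique up to a shift, and the tree is almost surely unique.

Give the remaining row $i$ the dual value $\min_k(c_{ik}-v_k)$, attained at a column $o$. Direct the tree towards $o$, and write $p(j)$ for the parent of $j$, with $p(o)=o$. Then $M$ matches column $j\neq o$ to the row joining $j$ and $p(j)$, and it matches $o$ to the remaining row.

A *node* $j$ is column $j$ together with its row in $M$. We also index $u,\alpha,\beta$ by nodes. The *cost* $r(j,k)\geqslant0$ of an arc $(j,k)$ is the reduced cost of the row of $j$ in column $k$. Loops and *tree arcs* $(j,p(j))$ have cost zero. All other arcs are called *jumps*. Permuting the rows shows that $M$ is a uniform permutation, independent of this structure on the nodes.

Write an assignment as $T=\rho M$, and call $j$ *moved* if $\rho(j)\ne j$. Then $d_1(T)=\sum_jr(j,\rho(j))$, so $\alpha_j$ is the least cost of a nontrivial cycle through $j$. With $\lambda=u-u'$ and $\pi=v'-v$, condition (2.1) becomes

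$$\pi_k\leqslant\lambda_j+r(j,k)+\eta,\qquad \pi_{\rho(j)}=\lambda_j+r(j,\rho(j))\qquad\text{for all }j,k. \tag{2.2}$$

We call such a triple $(\rho,\lambda,\pi)$ an *$\eta$-solution*. Taking $k=j$ gives

$$\pi_j\leqslant\pi_{\rho(j)}-r(j,\rho(j))+\eta. \tag{2.3}$$

In particular, every cycle of $\rho$ has average cost at most $\eta$.

## 3. The optimal basis and the value of (RIAP) under $l_1$ norm

Put

$$\varphi(u)=\frac1n\sum_k(u+v_k)^+,\quad \omega_k=e^{-\varphi(-v_k)},\quad \Omega_j=e^{-\varphi(u_j)},\quad N(y)=\#\{k:\omega_k>y\}.$$

Then $u_j+v_k>0$ if and only if $\Omega_j<\omega_k$.

**Lemma 3.1.**

(a) *The largest $\omega_k$ is 1, and the others are distributed as a sample of $n-1$ independent uniform variables on $(0,1)$. Given $v$, the variable $\Omega_o$ is uniform on $(0,1)$.*

(b) *Given $v,o,u_o$, let $\Pr_0$ be the law under which, independently for $j\ne o$, the variable $\Omega_j$ is uniform on $(0,\omega_j)$ and $p(j)$ is then uniform on $\{k:\omega_k>\Omega_j\}$. The true law is $\Pr_0$ conditioned on $p$ being a tree directed to $o$. This event has probability $\omega_o/n$.*

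(c) *Given $u,v,p$, the jump costs are independent, and $r(j,k)$ is $(-u_j-v_k)^+$ plus an exponential variable of mean $n$.*

**Proof.** Fix a tree with edges labelled by rows. The map from $(u,v)$, taken up to a shift, to the basic costs is linear with determinant $\pm1$. The tree is optimal when $c_{ik}\geqslant u_i+v_k$ elsewhere. Integrating out these other costs gives a density proportional to $\prod_ie^{-\varphi(u_i)}$, on the set where the basic costs are positive. Since $e^{-\varphi(u)}|du|=n\,|d\Omega|/N(\Omega)$, this is the conditioned law in (b).

The row set aside is independent of the others, and $\Pr(u_o>u\mid v)=e^{-\varphi(u)}$. Lack of memory gives (c).

Number the columns so that $v_1>\dots>v_n$. Integration over $u$ gives the edge $\{j,k\}$ the weight $w_{\max(j,k)}$, where $w_k=n\int_0^{\omega_k}dy/N(y)$. For $k\geqslant2$, the vector $(1,\dots,1,1-k,0,\dots,0)$ with $k-1$ ones is an eigenvector of the weighted Laplacian. Its eigenvalue is $kw_k+\sum_{j>k}w_j=n\omega_k$.

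By the matrix-tree theorem the trees have total weight $n^{n-2}\prod_k\omega_k$. Division by $\prod_{j\ne o}n\omega_j$ gives $\omega_o/n$. Also, the ordered $v$ has density proportional to $\exp(-\sum_k\varphi(-v_k))$, and

$$\varphi(-v_{k+1})-\varphi(-v_k)=\tfrac kn(v_k-v_{k+1}).$$

Hence the $\varphi(-v_k)$, $k\geqslant2$, are ordered independent standard exponentials. This proves (a). □

Call $j$ an *exit* if $\Omega_j<1/2$, and an *entry* if $\omega_j>1/2$. Attach to each ordered pair of nodes an independent Poisson process of rate $1/n$, whose first point is the exponential variable in (c). A point $x$ from an exit $j$ to an entry $k$ implies $r(j,k)\leqslant x$. Every jump satisfies

$$\mathrm E[e^{-sr(j,k)}\mid u,v,p]\leqslant\frac1{sn}\qquad(s>0). \tag{3.1}$$

We define costs in the same way under $\Pr_0$.

Under $\Pr_0$, a node $j\ne o$ has parent $k$ with probability

$$P(j,k)=\frac1{\omega_j}\int_0^{\min(\omega_j,\omega_k)}\frac{dy}{N(y)}\leqslant\frac{\min(g_j,g_k)}n,\qquad g_j=nP(j,j)\geqslant1.$$

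We use the same formula for $j=o$ in upper bounds. By Lemma 3.1(a) and Chernoff's bound, whp $N(y)\geqslant n(1-y)/2$ for all $y\leqslant1-\log^2n/n$. Also $N(y)\geqslant1$ for $y<1$. Hence $g_j\leqslant C(1-\log(1-\omega_j))$, except at $O(\log^2n)$ nodes, and whp

$$\max_jg_j\leqslant C\log^2n,\qquad \sum_jg_j^2\leqslant Cn,\qquad P^a(j,k)\leqslant C/n\quad(a\geqslant2). \tag{3.2}$$

Whp there are also at least $2n/5$ entries, and $\omega_o>\Omega_o\geqslant1/n$. We condition on $v,o,u_o$ with these properties. Then

$$\Pr(\mathcal A)\leqslant n^2\Pr{}_0(\mathcal A)\quad\text{for every event }\mathcal A. \tag{3.3}$$

Under $\Pr_0$, each $j\ne o$ is an exit with probability at least $1/2$. Moreover $P(j,k)\geqslant1/(2n)$ for every entry $k$.

The *$H$-orbit* of $z$ is $\{z,p(z),\dots,p^H(z)\}$. We call $z$ and its orbit *regular* if the orbit has $H+1$ nodes, contains at least $H/10$ exits, and meets the $H$-orbits of at most $H^3$ nodes. Put $\ell_1=\lceil\log^{3/2}n\rceil$.

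**Lemma 3.2.**

(a) *For $0<a\leqslant\log^2n$,*
$$\sum_y\Pr{}_0(\text{a path of tree arcs with more than }a\text{ nodes ends at }y)\leqslant Cn/a.$$

(b) *Let $H\geqslant\log^{1/20}n$ be bounded by a fixed power of $\log n$. Whp all but $n/\log^3n$ nodes are regular. If $H\geqslant\ell_1$, then whp every $H$-orbit meets the $H$-orbits of at most $H^3$ nodes.*

(c) *Whp, on every tree path with at least $\ell_1$ nodes, each of the following makes up at least $1/20$ of the nodes: entries, exits in even positions, and exits in odd positions.*

(d) *Let $e(\Gamma)$ count the entries on a path $\Gamma$. For $0<x\leqslant1$, summing over paths with $\ell$ arcs and cost at most $W$,*
$$\mathrm E_0\sum_\Gamma e^{-xe(\Gamma)}\leqslant n\exp\bigl(-x\ell/10+(W+1)\sqrt\ell\bigr).$$
*The corresponding sum over sets of $m$ disjoint paths is at most the $m$th power of this bound divided by $m!$.*

**Proof.** (a) Explore $\lfloor a\rfloor$ generations of descendants of $y$, stopping if $\sqrt n$ nodes are found. By Markov's inequality, the probabilities of stopping sum over $y$ to at most $(a+1)\sqrt n$. Until then, the exploration is dominated by the branching process in which type $k$ has a child of type $j$ independently with probability $(1+\xi)P(j,k)$, where $\xi=n^{-0.4}$.

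Let $q_s(k)$ be the probability that this process survives $s$ generations, and let $Q_s=\sum_kq_s(k)$. Then

$$q_{s+1}(k)\leqslant1-\exp\Bigl(-(1+2\xi)\sum_jq_s(j)P(j,k)\Bigr).$$

The inner sums total $Q_s$, and each is at least $Q_s/(2n)$ when $k$ is an entry. Hence $Q_{s+1}\leqslant(1+2\xi)Q_s-Q_s^2/(36n)$. Since $Q_s$ is nonincreasing, this gives $Q_s\leqslant40n/s$ for $1\leqslant s\leqslant\log^2n$.

(b) Suppose some orbits have been revealed, with union $Y$. Another orbit uses fresh parents until it reaches $Y$. By (3.2), the expected number of orbits meeting $Y$ is at most $CH|Y|$. Revealing orbits successively shows that the number meeting a given orbit has $s$th moment at most $s!(CH^2)^s$. It therefore exceeds $H^3$ with probability at most $2e^{-H/C}$. This and (3.3) give the second assertion.

By (3.2) and Chernoff's bound, the other two conditions for regularity fail at $z\ne o$ with probability at most $n^{-1/2}+e^{-H/C}$. Changing one pair $(\Omega_j,p(j))$ can destroy regularity only for orbits meeting the new orbit of $j$. At most $(H+1)H^3$ regular orbits do so. The bounded differences inequality [14] and (3.3) give the first assertion.

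(c) Apply Chernoff's bound along each orbit, then a union bound and (3.3).

(d) Bound the indicator of cost at most $W$ by $\exp(\sqrt\ell\,(W-\text{cost}))$. By (3.1), each successive arc contributes a factor at most $1-(1-e^{-x})/5+1/\sqrt\ell$. Disjoint paths use different rows, which are independent under $\Pr_0$. □

The limit law of the $l_1$ value now follows. It coincides with Aldous's law for the cost of an optimal arc [2].

**Theorem 3.3.** *For a fixed row $i$ and fixed $t>0$,*

$$\Pr(\alpha_i\leqslant t)\longrightarrow\Phi(t):=1-\frac t{e^t-1}.$$

**Proof.** By symmetry we may use the row of $o$. Every node reaches $o$ at cost zero, so $\alpha_o=\min_{k\ne o}r(o,k)$. Put $y(u)=e^{-\varphi(u)}$. Lemma 3.1(c) gives

$$\Pr(\alpha_o>t\mid v,u_o)=e^{t/n}\,y(u_o+t)/y(u_o).$$

Here $y'=-yN(y)/n$, and $N(y)/n\to1-y$ uniformly in probability. Since $y(u_o)$ is uniform, Gronwall's inequality and bounded convergence give

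$$\Pr(\alpha_o>t)\to\int_0^1\frac{dy}{y+(1-y)e^t}=\frac t{e^t-1}.\qquad\square$$

## 4. The lower bound for (RIAP) under $l_\infty$ norm

Fix $\theta>0$ and put

$$\eta=\theta^2/\log^2n,\qquad h=\lfloor\eta^{-1/2}\rfloor,\qquad m_0=\lceil h\log n\rceil.$$

We first count the subgraphs that a search guided by an $\eta$-solution can produce.

Let $F$ be a weakly connected digraph without loops, with $m$ nodes and a distinguished node $z$. Its *cycle rank* is the number of arcs minus $m-1$. A *leaf* is a node other than $z$ of degree one. A *source* is a node other than $z$ with no entering arc. We call $F$ *light* if $m_0\leqslant m\leqslant4n/\log^{3/2}n$ and:

- (L1) its total cost is at most $2m/h^2$;
- (L2) its cycle rank is at most $m/h$, and it has at most $m/(20h)$ leaves;
- (L3) every path from a source to a node with two or more leaving arcs has at least $2h$ arcs.

By (L3), every source is a leaf.

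**Lemma 4.1.** *There is an absolute integer $K\geqslant20$ such that whp every light $F$ has the following properties. Its cycle rank is less than $m/(4K^2h)$, and at least $m/h$ of its nodes are tails of jumps outside $F$ of cost at most $K/h$.*

**Proof.** *Step 1: trimming.* Call a node *key* if it is $z$, or if it is neither a leaf nor a node with exactly one entering and one leaving arc. Cutting at the key nodes divides $F$ into directed *strands*. A strand is *pendant* if it contains a leaf, and *inner* otherwise.

Repeatedly delete a pendant strand with fewer than $2h$ arcs, keeping its key end and recomputing the strands. By (L3), no new source appears. Each deletion either removes a leaf or replaces a source by a leaf with an entering arc. So there are at most $m/(10h)$ deletions.

Next shorten each remaining pendant strand, from its leaf, by between $h$ and $2h-1$ arcs, so that its length is a positive multiple of $h$. The resulting graph $F^\circ$ has at least $m/2$ nodes and the same cycle rank $\kappa$.

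Each source $y$ of $F^\circ$ is the end of a removed path with at least $h$ arcs. Split this path at its jumps into tree paths, numbered $1,2,\dots$ backwards from $y$. There is a first index $i$ for which the $i$th tree path has more than $h/2^i$ nodes. Let $y'$ be the last node of that tree path. We record the arcs from $y'$ to $y$, and the event that such a tree path ends at $y'$. Call this record the *stem* at $y$.

*Step 2: shapes.* Let $F^\circ$ have $V$ key nodes, $S$ inner strands and $b$ sources, so that $\kappa=S-V+1$. Over the key nodes put

$$J=\sum(\text{outdegree}-1)^+,\qquad I=\sum(\text{indegree}-1)^+.$$

Then $I\leqslant S+b-V+1=\kappa+b$ and $V\leqslant J+I+1$. Hence

$$S\leqslant J+2\kappa+b. \tag{4.1}$$

There are at most $Cm/h$ strands. Indeed, (L2) bounds the number of nodes of degree at least three, and a key node other than $z$ of degree two contributes to $I$.

The multigraph of strands is specified by an oriented rooted tree and a multiset of $\kappa$ further arcs. Using $(ex/s)^s\leqslant e^x$, we obtain at most $e^{Cm/h}(m/h)^\kappa$ shapes. The inner lengths can be chosen in at most $\binom mS\leqslant h^Se^{m/h}$ ways, and the pendant lengths in at most $2^{m/h}$ ways. At least $J$ strands start with a jump, and we specify $J$ of them in at most $e^{Cm/h}$ ways.

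*Step 3: probabilities.* We work under $\Pr_0$. By (L1), we may weight every recorded arc by $e^{-hr}$ at the expense of a factor $e^{2m/h}$. Given $p$, the rows are independent, and each jump contributes at most $1/(hn)$.

The specified tree arcs and the events in the stems are certified by the parents of disjoint sets of nodes. Reimer's inequality [18] states that, in a finite product space, the probability that events occur with disjoint certificates is at most the product of their probabilities. So we may multiply their probabilities.

By Lemma 3.2(a), the total weight of all stems, summed also over their ends, is at most

$$\sum_{i\geqslant1}\frac{Cn2^i}h\prod_{j<i}\Bigl(\frac h{2^j}\cdot\frac1h\Bigr)\leqslant\frac{Cn}h.$$

An arc of a strand has weight at most $Q(j,k)=P(j,k)+1/(hn)$. The row sums of $Q$ are $1+1/h$, and $Q^2\leqslant C/n$ entrywise. So a strand of length $a\geqslant2$ with given ends has weight at most $C(1+1/h)^a/n$. A strand consisting of one tree arc has weight at most $g_j/n$, and each key node starts at most one such strand. A prescribed initial jump gains a factor $C/h$.

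Summing over the labels of key nodes and leaves gives at most $e^{Cm/h}n^{1-\kappa}h^{-J-b}$. With Step 2 and (4.1), we conclude that

$$\Pr{}_0(\text{there is a light }F\text{ with parameters }m,\kappa)\leqslant n\,e^{Cm/h}(hm/n)^\kappa. \tag{4.2}$$

Now $hm/n=O(\log^{-1/2}n)$ and $m/h\geqslant\log n$. So (4.2) and (3.3) prove the first assertion for every fixed $K$.

*Step 4: unused jumps.* Suppose the second assertion fails for $F$. Consider the nodes interior to strands of $F^\circ$ whose leaving arc is a tree arc. At most $2m/h$ of them have any jump of cost at most $K/h$, allowing for the deleted strands. We may give every such node with a cheap jump the further weight $e^{-1}$, at the expense of $e^{2m/h}$.

A node is an exit with probability at least $1/2$. An exit has such a jump with probability at least $K/(8h)$. So at interior nodes $Q$ is replaced by a smaller kernel, with row sums at most $1+1/h-K/(Ch)$. Use this kernel for all arcs except the first and the last two of each strand. There are at least $m/4$ such arcs. Thus (4.2) gains a factor $e^{-Km/(Ch)}$. None of the constants $C$ depends on $K$, so a large $K$ and (3.3) finish the proof. □

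Given an $\eta$-solution, define the *successor* of a moved node $j$ to be $s(j)=\rho^{-1}(j)$, with *successor arc* $(s(j),j)$. For an unmoved $j\ne o$, put $s(j)=p(j)$, with successor arc $(j,p(j))$. By (2.2) and (2.3),

$$\pi_{s(j)}\leqslant\pi_j+\eta-(\text{cost of the successor arc}). \tag{4.3}$$

We call $z$ *active* if the sequence $z,s(z),s^2(z),\dots$ contains at least $m_0$ distinct nodes.

**Lemma 4.2.** *Whp, for every $\eta$-solution and every active $z$, at least $n/\log^{3/2}n$ nodes $j$ satisfy $\lambda_j\leqslant\pi_z+C\theta$.*

**Proof.** Assume the conclusion of Lemma 4.1 and put $L=K^2h$. For a level $a$ and a set $\Sigma$ of arcs, let $F(a,\Sigma)$ be the smallest digraph containing $z$ and $\Sigma$ that contains the successor arc of each of its nodes with $\pi_j\leqslant a$.

We use only sets $\Sigma$ of the following kind. Their arcs are jumps of cost at most $K/h$, and are not arcs of $\rho$. Their heads have $\pi\leqslant a$, and their tails have $\pi\leqslant a-L\eta$. They can be ordered so that each tail lies in the graph generated by the earlier arcs.

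If such a graph has $m$ nodes, with $m_0\leqslant m\leqslant4n/\log^{3/2}n$ and $|\Sigma|\leqslant4m/L$, then it is light:

- Its $\rho$-arcs form disjoint cycles and paths. Each maximal path starts at a node with $\pi>a$ and ends at a node with $\pi\leqslant a$. By (4.3), their total cost is at most $\eta m$. Adding the cost of $\Sigma$ gives (L1).
- A leaf has no successor arc in the graph. At most $|\Sigma|+1$ nodes lack one, and there are at most $m+|\Sigma|$ arcs. This gives (L2).
- A source is a moved node with $\pi>a$. A path from it follows $\rho$ until it meets a tail of $\Sigma$, which takes at least $L$ steps by (4.3). Only tails of $\Sigma$ have two leaving arcs. This gives (L3).

Start with $a=\pi_z+m_0\eta$ and $\Sigma=\emptyset$. Suppose the current graph has $m<n/\log^{3/2}n$ nodes and $|\Sigma|\leqslant m/L$. All but $|\Sigma|+1$ of its nodes are unmoved or have their leaving $\rho$-arc in the graph. These nodes satisfy $\lambda\leqslant a+\eta$. By Lemma 4.1 they supply at least $m/(2h)$ new jumps, whose heads have $\pi\leqslant a+K/h+2\eta$.

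Raise the level to $a'=a+K/h+(L+2)\eta$. Examine these jumps in turn, and add one to $\Sigma$ whenever it produces at least $L$ new nodes. This preserves the bound on $|\Sigma|$ relative to the number of nodes.

We claim that the number of nodes at least doubles. Otherwise fewer than $m/L$ jumps were accepted, and we can add $\lceil m/L\rceil+1$ rejected ones. Each brings fewer than $L$ nodes, all with $\pi\leqslant a'$. Each therefore increases the cycle rank, except possibly one that reaches $o$. The result is a light graph with at most $4m$ nodes and cycle rank at least $m/L$. This contradicts Lemma 4.1.

After at most $\log_2n$ rounds we have $n/\log^{3/2}n$ nodes with $\pi\leqslant\pi_z+C\theta$. Finally, $\lambda_{\rho^{-1}(j)}\leqslant\pi_j$. □

Next we enlarge this set while keeping the number of possible sets small. In the rest of this section, $H=\lceil\log^{1/20}n\rceil$.

**Lemma 4.3.** *There is an absolute multiple $W$ of $\theta$, with $W\geqslant80\theta$, for which the following holds whp. The variables $u,v,p$ and the Poisson points in $(0,W]$ determine a family $\mathcal F$ of at most $\exp(n/\log^{1.9}n)$ sets, each of at least $n/H^4$ exits. For every $\eta$-solution and every active $z$, some $A\in\mathcal F$ satisfies $\lambda\leqslant\pi_z+W$ on $A$.*

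**Proof.** A *code* consists of $\lceil n/\log^2n\rceil$ disjoint regular $H$-orbits and sets $X_1,\dots,X_{80}$ of at most $\eta n/\theta$ nodes each. There are $\exp(O(n\log\log n/\log^2n))$ codes.

Given a code, let $A_0$ consist of the exits on its orbits. While $|A_{s-1}|<n/H^4$, examine the nodes of $A_{s-1}$ in order. For each, look for a point in $((s-1)\theta,s\theta]$ to a regular entry whose orbit avoids $X_s$ and the orbits already chosen in this round. Choose the first such orbit, if there is one. Let $A_s$ consist of the exits on the chosen orbits.

By regularity, only $o(n)$ entries are unavailable at any time. So each examination succeeds with conditional probability at least $1-e^{-\theta/3}$. By Chernoff's bound, $|A_s|\geqslant\sqrt H|A_{s-1}|$ except with probability exponentially small in $|A_0|\geqslant nH/(10\log^2n)$. Thus whp every code reaches size $n/H^4$ within 80 rounds. Let $\mathcal F$ be the family of final sets.

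For an $\eta$-solution put $f_k=\lambda_k-\pi_k+\eta$. By (2.2),

$$f_k\geqslant0,\qquad\sum_kf_k\leqslant\eta n,\qquad\lambda_k-f_k\leqslant\lambda_j+r(j,k). \tag{4.4}$$

Let $X(b)=\{k:\lambda_k-f_k\leqslant b<\lambda_k\}$. Every interval of length $\theta$ contains a level $b$ with $|X(b)|\leqslant\eta n/\theta$. Moreover, if $\lambda_j+r(j,k)\leqslant b$ and $k\notin X(b)$, then $\lambda_k\leqslant b$.

Let $a=\pi_z+C\theta$ be the level in Lemma 4.2. Choose such levels $b_0\in[a,a+\theta]$ and $b_s\in[b_{s-1}+s\theta,\,b_{s-1}+(s+1)\theta]$. At least $n/(2\log^{3/2}n)$ nodes with $\lambda\leqslant a$ have regular orbits avoiding $X(b_0)$. Among these we can greedily choose $\lceil n/\log^2n\rceil$ disjoint orbits. Together with $X_s=X(b_s)$ they form a code. By induction, $\lambda\leqslant b_s$ on $A_s$, and $b_{80}\leqslant\pi_z+C\theta$. □

Now apply the construction of Section 2 to the transposed matrix, setting aside a uniformly random column $o'$. Let $(\tilde u,\tilde v)$ be the resulting dual solution, and put $\Delta=\tilde v-v$, normalized by $\Delta_{o'}=0$. The new reduced costs are

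$$\tilde r(j,k)=r(j,k)+\Delta_j-\Delta_k.$$

They are nonnegative and vanish on a tree directed away from $o'$. Hence $\Delta_k$ is the least cost of a path from $o'$ to $k$.

Transposition reverses the arcs and replaces $(\rho,\lambda,\pi)$ by $(\rho^{-1},\Delta-\pi,\Delta-\lambda)$. All the lemmas above apply to the transposed problem. We call a node *co-active* if it is active there.

**Lemma 4.4.** *Whp:*

(a) *every path with $\ell_1$ arcs and cost at most $W$ contains a node with $\Delta\leqslant3W$;*

(b) *for every $\eta$-solution, every active $z$ and every co-active $y$,*
$$\lambda_y-\pi_z\leqslant\Delta_y+C\theta. \tag{4.5}$$

**Proof.** Let $\mathcal G$ be a family of at most $R$ sets, each of at least $n/H^4$ exits, determined by $u,v,p,o'$ and the points in $(0,W]$. Say that $A$ *misses* a path if $r(j,k)>2W$ for every $j\in A$ and every $k$ on the path. The points in $(W,W+\theta]$ are still independent. By Lemma 3.2(d) with $x=\theta/H^4$, the probability that some $A\in\mathcal G$ misses $m$ disjoint paths, each with $\ell$ arcs and cost at most $W$, is at most

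$$n^2R\Bigl[\frac{en}m\exp\Bigl(-\frac{\theta\ell}{10H^4}+(W+1)\sqrt\ell\Bigr)\Bigr]^m. \tag{4.6}$$

By Lemma 3.2(b), whp $o'$ has depth at least $m_0$ in the tree $p$. It is then active for the solution $(\mathrm{id},\Delta,\Delta)$. By Lemma 4.3, the set $Z=\{k:\Delta_k\leqslant W\}$ contains at least $n/H^4$ exits. Apply (4.6) to this one set of exits, with $m=1$ and $\ell=\ell_1$. This proves (a).

For (b), apply (4.6) to $\mathcal F$ with $\ell=\lceil\sqrt{\log n}\rceil$ and $m=\lceil n/\log^{1.8}n\rceil$. The bound tends to zero, since $\ell/H^4$ has order $\log^{0.3}n$. Do the same in the transposed problem.

The set $Z$ is closed under $p$. By Lemma 3.2(b), it contains at least $n/(C\log^{1.7}n)$ disjoint tree paths with $2\ell+2$ nodes. Their halves have $r$-cost zero and $\tilde r$-cost at most $W$.

All but $m$ first halves contain a node $k$ with $\pi_k\leqslant\pi_z+C\theta$. By transposition, all but $m$ second halves contain a node $k'$ with

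$$\Delta_{k'}-\lambda_{k'}\leqslant\Delta_y-\lambda_y+C\theta.$$

By (4.4), all but $\eta n/\theta$ of the paths have $\sum f\leqslant\theta$. Some path therefore has all three properties. Along it, (4.4) gives $\lambda_{k'}\leqslant\pi_k+\theta$. Since $\Delta_{k'}\geqslant0$, (4.5) follows. □

We can now prove the main result of this section.

**Theorem 4.5.** *There is an absolute constant $\gamma_1>0$ with the following property. Let the costs be independent exponentials of mean $n$, and fix $t>0$. Then whp every assignment $T$ with*

$$d_\infty(T)\leqslant\gamma_1t^2/\log^2n$$

*agrees with $M$ in every row $i$ for which $\alpha_i>t$.*

**Proof.** It suffices to show that whp every node $x$ moved by any $\eta$-solution has $\alpha_x\leqslant C\theta$. We then take $\theta=t/C$.

If the $\rho$-cycle of $x$ has fewer than $m_0$ nodes, its cost is at most $m_0\eta\leqslant2\theta$, and we are done. Otherwise all its nodes are active and co-active. By (2.2), (2.3) and (4.5), a walk of $a$ steps along this cycle, ending at $y$, costs at most

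$$\Delta_y+C\theta+(a+1)\eta. \tag{4.7}$$

Walk around the cycle from any node, in blocks of $\ell_1$ arcs. Some block costs at most $\theta$, because the average cost of a block is at most $\ell_1\eta=o(1)$. By Lemma 4.4(a), the first such block contains a node with $\Delta\leqslant3W$. If $q$ blocks precede it, then (4.7) gives $q\theta\leqslant C\theta+(q+1)\ell_1\eta$. Hence $q\leqslant C$.

So nodes with $\Delta\leqslant3W$ occur at least once in every $C\ell_1$ steps. Extending a walk to the next such node shows that every walk of $a$ steps along the cycle costs at most $C\theta+a\eta$. It follows that $\Delta\leqslant C\theta$ on the whole cycle. Every arc of the cycle thus has $r$-cost and $\tilde r$-cost at most $C\theta$.

By Lemma 3.2(b), at most $m_0^3$ nodes have depth less than $m_0$. Whp no jump of cost at most $\log n$ joins two of them. Hence one of the $m_0+1$ nodes following $x$ on the cycle, say $z$, has depth at least $m_0$. Likewise one of the $m_0+1$ nodes preceding $x$, say $y$, has depth at least $m_0$ in the transposed tree.

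Apply (4.5) with $\rho=\mathrm{id}$ and with $\lambda=\pi$ equal to the distance from $z$. It shows that the distance from $z$ to $y$ is at most $C\theta$. Adding the walk from $y$ through $x$ to $z$ gives a closed walk through $x$ of cost at most $C\theta$. This walk contains a nontrivial cycle through $x$. □

## 5. The upper bound for (RIAP) under $l_\infty$ norm

Fix $t>0$. In this section and the next, put

$$w=600t,\qquad\eta=2\gamma_2t^2/\log^2n,\qquad H=\lceil\log^5n\rceil,$$

where the absolute constant $\gamma_2$ is so large that $2w/\sqrt\eta\leqslant10^{-4}\log n$. We shall move a node along a long cycle whose expensive part has no shortcut.

A path with $a$ arcs is *short* if its cost plus $a\eta$ is at most $2w$. A *piece* is a short path or a tree path with at most $\log^{200}n$ arcs. A *cluster* is a weakly connected union of at most 200 arc-disjoint pieces. Two nodes are *related* if they lie in a common cluster. A node is *clean* if it lies in no cluster of positive cycle rank.

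**Lemma 5.1.** *Whp all but $n^{0.1}$ nodes are clean, and at most $n^{1.1}$ ordered pairs are related.*

**Proof.** Condition on $u,v,p$ satisfying Lemma 3.2(b) at the scale $\lceil\log^{200}n\rceil$. Split each piece at its jumps into tree paths. A piece is determined by its pattern of tree arcs and jumps, together with the first nodes of these tree paths. By (3.1) with $s=\eta^{-1/2}$, the expected number of short paths is at most

$$ne^{2sw}\sum_{a\leqslant2w/\eta}\bigl(e^{-\sqrt\eta}(1+\sqrt\eta)\bigr)^a\leqslant n^{1.0001+o(1)}.$$

Suppose a cluster has $q$ pieces, $J$ jumps and cycle rank $\kappa$. Its $J+q$ tree paths form $J+1-\kappa$ components. So their intersection graph contains a forest with $q-1+\min(\kappa,1)$ edges, which can be specified in $n^{o(1)}$ ways.

When two tree paths intersect, the first node of either determines that of the other up to $n^{o(1)}$ choices. Each edge of the forest therefore saves a factor $n^{1-o(1)}$. The expected number of clusters is at most $n^{1.02+o(1)}$, and the expected number with $\kappa>0$ is at most $n^{0.02+o(1)}$. Each cluster has $n^{o(1)}$ nodes, and Markov's inequality applies. □

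**Lemma 5.2.** *Suppose all but $o(n)$ nodes are regular at a scale $H'\to\infty$. Let $X$ be a set of at most $n/H'^4$ nodes, and let $B\subseteq X$ consist of entries. Let the pairs from exits to $B$ carry independent Poisson numbers of points, of mean at least $\varepsilon/n$, where $H'^3\leqslant\varepsilon|B|\leqslant n/H'$.*

*Then, with probability at least $1-C/H'$, at least $\varepsilon H'|B|/200$ entries start a tree path that has at most $H'$ arcs, avoids $X$, and ends at an exit with a point into $B$.*

**Proof.** At least $n/3$ regular entries have orbits avoiding $X$. Let $Y$ count those whose orbit contains an exit with a point into $B$. Then $\mathrm EY\geqslant\varepsilon H'|B|/60$. Disjoint orbits give independent events, so $\operatorname{Var}Y\leqslant H'^3\,\mathrm EY$. Apply Chebyshev's inequality. □

Declare each Poisson point a *reserve* point independently with probability $1/\log n$, and a *base* point otherwise. Base costs are defined from the base points alone, so they are at least the true costs.

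A *bridge* for $x$ is a path with the following properties. It has base cost at most $w$, has at most $40H^{10}$ arcs, and consists of at most 64 pieces under the base costs. It starts with $H^{10}$ tree arcs, and ends with the $H^{10}$ tree arcs that follow $x$.

**Lemma 5.3.** *The expected number of nodes with $\alpha_x\leqslant t$ and no bridge is $o(n)$.*

**Proof.** Let $\alpha'_x\geqslant\alpha_x$ be the least base cost of a nontrivial cycle through $x$. Multiplying the base points by $1-1/\log n$ restores the original law. So, for a uniformly random node,

$$\Pr(\alpha'_x\leqslant t)\geqslant\Pr\bigl(\alpha_x\leqslant(1-1/\log n)t\bigr).$$

By Theorem 3.3, it suffices to treat nodes with $\alpha'_x\leqslant t$.

Suppose such a node $x$ is clean and has depth at least $H^{10}$. Its cycle then has more than $\ell_1$ arcs. The last $\ell_1$ of them form a path $\Gamma$ which meets the $H^{10}$-orbit of $x$ only in $x$. By Lemma 3.2(d) and (3.3), whp every such path has at least $\log n$ entries. So a path $\Gamma$ with these properties exists for all but $o(n)$ of the nodes in question. When it exists, it can be selected using only the base points in $(0,t]$.

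Put $n_s=\lceil(\log n)^{(6/5)^s}\rceil$, and let $B_0$ consist of $n_0$ entries on $\Gamma$. For $s=1,\dots,30$, apply Lemma 5.2 to $B_{s-1}$ with $H'=\lceil n_{s-1}^{1/4}\rceil\leqslant H^{10}$ and $\varepsilon=t/2$. Use the base points in $(st,(s+1)t]$. Let $X$ contain $\Gamma$, the orbit of $x$, and all paths kept so far. With probability $1-o(1)$, we can keep a set $B_s$ of $n_s$ new entries together with their paths.

By Lemma 3.2(b) and (c), there are at least $n/(CH^{30})$ disjoint tree paths with $H^{10}$ arcs that end at exits and avoid everything kept. Since $n_{30}\geqslant\log^{200}n$, with probability $1-o(1)$ one of these exits has a base point in $(31t,32t]$ into $B_{30}$. Concatenation gives a bridge of cost at most $(1+2+\dots+32)t\leqslant w$. □

For use in Section 6, we close several bridges at once. Let $\mathcal D$ be a family of disjoint cycles, possibly empty, determined by $u,v,p$ and the base points. Assume that each consists of two tree paths with at most $\log^{200}n$ arcs and two arcs of cost at most $\eta$. Let $G$ be the set of nodes outside $\mathcal D$ that have a bridge. Fix one bridge for each, without looking at the reserve points.

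**Lemma 5.4.** *If $|G|\geqslant n/\log n$, choose $k\leqslant2\log n$ targets uniformly from $G$, independently of the reserve points. Except with probability $o(1)$, there is then a permutation $\rho$ such that:*

(a) *it moves every target, and each of its nontrivial cycles contains exactly one target;*

(b) *it moves at most $H^{11}$ nodes, none of them in $\mathcal D$;*

(c) *$\rho$, and $\rho D$ for every $D\in\mathcal D$, extend to $\eta$-solutions.*

**Proof.** By Lemma 5.1, we may assume that the targets are clean and pairwise unrelated, and that each is related to at most $n^{0.2}$ nodes. Also $\mathcal D$ covers at most $n^{0.1}$ nodes.

The *core* of a bridge is obtained by deleting its first $H^{10}$ arcs and its last $\lfloor H^{10}/2\rfloor$ arcs. For a target $x$, let $U_x$ be the set of nodes having a short path to its core. All these nodes are related to $x$.

Neither $U_x$ nor the bridge of $x$ meets another target's bridge, since the targets are unrelated. They do not meet $\mathcal D$, since $x$ is clean. Further, the first $\lfloor H^{10}/2\rfloor$ nodes of the bridge lie outside $U_x$. Indeed, a short path from one of them to the core would have to leave the bridge and return to it, contrary to cleanness.

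The sets $U_x$ can be revealed by a backward search that inspects only pairs with heads in these sets. The reserve points on all other pairs remain independent.

Treat the targets in turn. Start with the set $B$ of entries among the first $\lfloor H^{10}/2\rfloor$ nodes of the bridge. Apply Lemma 5.2 repeatedly with $H'=H$, using the reserve points in $(0,\eta]$, so that $\varepsilon=\eta/\log n$. Keep $2|B|$ new entries each time, until $|B|\geqslant n/H^6$. Let $X$ contain $\mathcal D$, the targets' bridges, the sets $U_x$ and all paths kept earlier. Its size stays below $n/H^4$, and every application uses fresh heads. The total failure probability is $O(\log^2n/H)=o(1)$.

The last $\lfloor H^{10}/4\rfloor$ nodes of the bridge contain at least $H^{10}/C$ exits. Except with probability $e^{-H}$, one of them has a reserve point in $(0,\eta]$ into the final set $B$. This closes a cycle containing the core. Its arcs outside the bridge cost at most $\eta$, and its nodes outside the bridge avoid all the sets $U_x$. The product $\rho$ of these disjoint cycles satisfies (a) and (b).

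For (c), write $\rho$ for either $\rho$ or $\rho D$. By (2.2), we must show that there is no negative cycle when a step from $j$ to $k\ne j$ has length

$$r(\rho^{-1}(j),k)-r(\rho^{-1}(j),j)+\eta.$$

A cycle through unmoved nodes only has positive length. A reversed cycle of $\rho$ has nonnegative length, since $\eta H^{10}/2>w$.

Any other simple cycle splits into alternating *runs* and *excursions*. A run follows $a$ distinct arcs of $\rho$ backwards and contributes $a\eta-\text{cost}\geqslant-w$. An excursion follows $b$ arcs outside $\rho$, from a moved node through unmoved nodes to a moved node. It contributes $\text{cost}+(b-1)\eta\geqslant0$.

A run can be negative only if it starts in the core of some target $x$. Otherwise it would traverse $H^{10}/2$ tree arcs before reaching any arc of cost above $\eta$. Suppose the excursion preceding a negative run had $\text{cost}+b\eta\leqslant2w$. Its first node would be a moved node of $U_x$, and hence would lie on the used part of the bridge of $x$. That part and the excursion would form a cluster of positive cycle rank, which is impossible. So the excursion contributes at least $w$, and the cycle is nonnegative. □

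**Theorem 5.5.** *Let the costs be independent exponentials of mean $n$, and fix a row $i$. With the absolute constants $\gamma_1,\gamma_2$ above, whp*

$$\frac{\gamma_1}4\cdot\frac{\alpha_i^2}{\log^2n}\leqslant\beta_i\leqslant4\gamma_2\cdot\frac{\alpha_i^2}{\log^2n}.$$

**Proof.** Apply Lemma 5.4 with one target and $\mathcal D$ empty. Together with Lemma 5.3 and the symmetry between rows, it gives

$$\Pr\bigl(\alpha_i\leqslant t,\ \beta_i>\gamma_2t^2/\log^2n\bigr)\to0$$

for every fixed $t>0$. With Theorem 4.5, this proves the assertion on each event $t<\alpha_i\leqslant2t$. By Theorem 3.3, finitely many such events have total limiting probability arbitrarily close to one. □

## 6. An application to the travelling salesman problem

We use three facts about a uniform permutation of $n$ objects. The first two follow from the standard constructions in [17].

First, whp it has at most $2\log n$ cycles. The probability that every cycle meets a given set of $g$ objects is $g/n$.

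Second, it can be generated as follows. Break a unit length by uniform stick-breaking, and close the parts into circles. Place the objects independently and uniformly on their union, and map each object to the next one on its circle. The circle containing a given object has length uniform on $(0,1)$.

Third, let $\tau$ be a permutation of $\ell$ objects with cycle lengths $a_1,a_2,\dots$. By Boccara's formula [6], its product with a uniform $\ell$-cycle is an $\ell$-cycle with probability

$$\int_0^1\prod_i\bigl((1-x)^{a_i}-(-x)^{a_i}\bigr)\,dx.$$

If $\tau$ is even, the integrand is symmetric about $1/2$ and is at least $(1-2x)^\ell$ on $[0,1/2]$. The probability is then at least $1/(\ell+1)$.

**Theorem 6.1.** *Let the costs be independent exponentials of mean $n$, and let $\Phi(t)=1-t/(e^t-1)$. For every fixed $y>0$,*

$$\Phi\bigl(\sqrt{y/\gamma_2}\bigr)-o(1)\leqslant\Pr\bigl(\beta_{\rm tour}\log^2n\leqslant y\bigr)\leqslant\Phi\bigl(\sqrt{y/\gamma_1}\bigr)+o(1).$$

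*In particular, both $\beta_{\rm tour}\log^2n$ and its reciprocal are bounded in probability as $n\to\infty$.*

**Proof.** Note that $\rho M$ is a tour if and only if $M\rho$ is. The permutation $M$ is itself a tour with probability $1/n$. Otherwise a tour must move a node on every cycle of $M$. Since $M$ is independent of the set $\{j:\alpha_j\leqslant t\}$, the probability that all its cycles meet this set tends to $\Phi(t)$. Theorem 4.5 now gives the right-hand inequality.

For the left-hand inequality, put $y=\gamma_2t^2$ and use the notation of Section 5.

*Step 1: spare cycles.* Put $\ell_*=H^{24}$. Consider the tree paths from an entry to an exit that have between $\ell_*$ and $2\ell_*$ nodes. By Lemma 3.2, there are at least $n\ell_*/C$ of each parity, and each node lies on $n^{o(1)}$ of them.

Two disjoint such paths form a cycle if both connecting pairs have base points in $(0,\eta]$. Let $\mathcal D$ be the family of cycles obtained in this way. For each parity of the cycle length, their expected number is at least $\eta^2\ell_*^2/C$ and at most $n^{o(1)}$.

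The two connecting pairs determine the two paths. Given one cycle, there are $n^{o(1)}$ candidates sharing one connecting pair with it, and $n^{1+o(1)}$ other candidates meeting it. So the expected number of intersecting pairs of cycles is $n^{-1+o(1)}$. By Markov's and Chebyshev's inequalities, whp the cycles of $\mathcal D$ are disjoint, and there are at least $\ell_*\log n$ of each parity.

*Step 2: targets.* Condition on $u,v,p$ and the base points, and generate $M$ by circles. Let $\mathcal E$ be the event that every cycle of $M$ meets $G$. Its conditional probability is $|G|/n$. So $\Pr(\mathcal E)\geqslant\Phi(t)-o(1)$ by Lemma 5.3, and we may assume $|G|\geqslant n/\log n$.

Order $G$ at random, and take as targets the first node of $G$ on each circle that meets $G$. Given their number, which whp is at most $2\log n$, the targets form a uniform subset of $G$. Let $\rho$ be supplied by Lemma 5.4. Its construction uses no positions on the circles.

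Condition further on the circles, the order, the targets and their positions, the reserve points, and $\mathcal E$. The other nodes then have independent positions. A node of $G$ is uniform on the circles whose targets precede it. A node outside $G$ is uniform on all the circles with targets. Whp the circle of the first target has length at least $1/\log n$, so all these densities are at most $\log n$.

*Step 3: merging.* Cut the circles at the moved nodes. Reconnect them so that the segment which began at $\rho(j)$ now begins at $j$. The new circles represent $M\rho$, and their number $k'$ is at most $H^{11}$.

By the bound on the densities, the probability that some segment with a non-target end is shorter than $H^{-23}$ is $O(H^{22}H^{-23}\log n)=o(1)$. Every new circle contains a segment with a non-target end. Indeed, a segment with targets at both ends begins and ends at the same target $x$, and it is followed by the segment beginning at the non-target $\rho(x)$. So whp all new circles have length at least $H^{-23}$.

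The nodes of $\mathcal D$ are still independent and uniform on these circles. Let $D\in\mathcal D$ have length $\ell\equiv k'\pmod2$. With probability at least $1/2$, its nodes meet all $k'$ circles. Given their unlabelled positions, the map to the next such position is then an even permutation, and $D$ acts on the positions as a uniform $\ell$-cycle. So $M\rho D$ is a tour with probability at least $1/(2\ell+2)\geqslant1/(10\ell_*)$.

These events are independent for different $D$, and there are at least $\ell_*\log n$ of them. Whp one occurs. By Lemma 5.4(c), the tour $T=\rho DM$ satisfies $d_\infty(T)\leqslant\eta/2=y/\log^2n$. □

We have not matched the constants $\gamma_1$ and $\gamma_2$. Whether $\beta_i\log^2n/\alpha_i^2$ converges to a constant is left open, as is the extension to other cost distributions.
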